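\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathcal R}
\newcommand{\Z}{\mathcal Z}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}.}

\title{The Price of Heterogeneous Handover Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Handover (HO) delays differ widely among the devices of a cellular network. We study what this heterogeneity costs a controller that learns proportionally fair associations online. There are $I$ users and $T$ slots, an adversary fixes log-rates in $[0,1]$ in advance, and a HO of user $i$ costs $a_i\ge1$. The benchmark is any association sequence whose total HO delay is at most a known budget $P\ge\sum_ia_i$. If users can be split among cells, dynamic regret $\tO(\sqrt{ITP})$ is attainable for all delays. We prove that this fails when every user must be attached to one cell. Let $\kappa$ be the ratio of the mean delay to the smallest. Suppose there are at least as many cells as users, a constant fraction of the delays is within twice the smallest, and no delay exceeds a constant times the mean. Then the minimax regret is
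\[
\min\big\{IT,\ \sqrt{\min\{\kappa,I\}\cdot ITP}\,\big\},
\]
up to logarithmic factors when $\kappa\le I^{1-\epsilon}$, and up to a further factor $I^\epsilon$ otherwise. In the lower bound, slow devices store a locally decodable code and fast devices decode it by competing for cells. We attain $\tO(\sqrt{\kappa ITP})$ in polynomial time. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm improves the exponent of $\kappa$, even at the price of any polynomial factor in $I$.
\end{abstract}

\section{Introduction}

\head{Motivation} A mobility controller has to attach each user equipment (UE) to a base station (BS) before it knows the coming channel conditions, and every change of attachment interrupts service. Kalntis et al.~\cite{src} measured these interruptions across a national network. They found that HO delays depend on the type of device, and that they are 5 to 40 times longer on older radio access technologies (RATs). They therefore cast association as smoothed online learning with non-uniform switching costs, and sought a dynamic regret bound governed by the HO delay of the benchmark.

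Their algorithm achieves such a bound for \emph{fractional} associations. Rounding these to implementable, \emph{integral} associations adds a term linear in the horizon. This leaves a basic question. Is that loss due to the rounding method, or are integral associations harder to learn?

There is a reason to expect that they are not. A benchmark with a limited delay budget can seldom move slow devices, so there should be little to learn about them. It should then suffice to adapt each device at its own pace. We show that this reasoning is right for fractional associations, and wrong by a polynomial factor for integral ones.

\head{Methods \& Contributions} An integral controller must commit to one placement of the slow devices. We show that contention for BSs lets fast devices evaluate Boolean formulas of this placement. An adversary can thus pose a series of questions about the placement and reward the right answers. Passing from one question to the next is cheap, because only fast devices move.

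The benchmark arranges the slow devices as a codeword of a locally decodable code, and so holds the right answers to many questions at once. The controller does not know these answers. To correct even one, it must move a large part of the slow population. It therefore faces the delays of the slow devices at the pace of the fast ones.

Throughout, log-rates lie in $[0,1]$, all delays are at least $1$, and the benchmark's budget $P$ is known and covers one HO per UE. Our contributions are the following.

\noindent$\bullet$ We prove that heterogeneity multiplies the regret of every integral controller by about $\sqrt{\min\{\kappa,I\}}$, until the regret becomes linear (Theorem~\ref{t:lower}). The bound allows unlimited computation. It assumes at least as many BSs as UEs, enough fast devices, and no device that dominates the total delay. Every fixed mix of device types meets the last two conditions in a large network.

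\noindent$\bullet$ We give two algorithms that match this bound, up to the factors stated in Corollary~\ref{c:main}. A fractional controller avoids the factor altogether (Proposition~\ref{p:frac}), so no rounding method can remove the gap.

\noindent$\bullet$ We separate efficient from inefficient controllers. The factor $\sqrt\kappa$ is attainable in polynomial time, but its saturation at $\sqrt I$ is not, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{t:np}).

\noindent$\bullet$ We extend the lower bound to exact short-range forecasts, to delays set by the RAT, and to cells with several users each, the last with a loss polynomial in the load.

\section{Background \& Related Work}

\head{Handover Optimization} Proportionally fair association in a single slot is an assignment problem \cite{prasad}, and we use this reduction. The online problem with heterogeneous delays comes from \cite{src}, and was extended to conditional HOs in \cite{chomet,contra}. These works bound the regret of a relaxation and then add a discretization error.

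\head{Smoothed Online Learning} On convex domains, regret of order $\sqrt{T(1+P)}$ is attainable with norm-based switching costs \cite{zhang}. Costs that vary over time are treated in \cite{qiu}. With a fixed charge for any change, \cite{mhaisen} obtains $\tO(\sqrt{T(1+S)})$ against benchmarks with $S$ changes, with constants that depend on the dimension. For experts and combinatorial decisions, \cite{kv,geulen,devroye,altschuler} limit the number of switches against a fixed benchmark. These results do not determine the joint effect of network size and of costs that differ among users, which is our subject.

Our algorithms build on entropic mirror descent over assignments \cite{helmbold,koolen}, on tracking methods \cite{hw98,hw01}, on coupled sampling \cite{geulen}, and on trees of exponential-weights learners \cite{chaining}. Repeating a random sign over a block of slots is a standard lower-bound device \cite{geulen,altschuler}.

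\head{Matchings and Codes} Choosing a sequence of perfect matchings with few changes is hard to approximate offline \cite{gtw,bampis}. Our main lower bound concerns information, so it is of a different kind. When each round's constraints are seen before acting, fractional packing and covering solutions can be tracked, with a small violation, at a competitive ratio independent of the movement weights \cite{bbls}. The code we use is the Reed--Muller code with its classical line decoder \cite{yekhanin}. To our knowledge, its use for dynamic regret and the resulting separation are new.

\section{System Model \& Problem Statement}

There are $I\ge2$ UEs, $J\ge2$ BSs and $T\ge2$ slots. An association is a matrix $x\in\{0,1\}^{I\times J}$ whose rows $x_i$ each sum to one. The load of BS $j$ is $y_j=\sum_ix_{ij}$. Let $r_{ij}(t)\in[0,1]$ be the logarithm of the rate that UE $i$ would receive alone at BS $j$ in slot $t$. With equal sharing, its utility is $r_{ij}(t)-\ln y_j$. A HO of UE $i$ costs $a_i\ge1$, so it outweighs one slot of channel gain. The network utility and the HO cost are
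\[
g_t(x)=\sum_{i,j}x_{ij}r_{ij}(t)-\sum_jy_j\ln y_j,\qquad
h(x,x')=\frac12\sum_ia_i\|x_i-x_i'\|_1 .
\]
This is problem $\mathbb P$ of \cite{src} with UE-dependent delays: losing a fraction $d_i$ of a slot corresponds to $a_i=-\ln(1-d_i)$. The analysis in \cite{src} replaces the additive cost by a weighted Euclidean norm. We keep the additive cost.

The rates are fixed in advance. The controller may randomize, and it observes all rates of slot $t$ after choosing $x_t$. For a sequence $u=(u_t)$, let $P_T(u)=\sum_{t\ge2}h(u_t,u_{t-1})$. The dynamic regret against an integral benchmark $u$ is
\[
\R_T=\Big[\sum_tg_t(u_t)-P_T(u)\Big]-\Big[\sum_tg_t(x_t)-P_T(x)\Big].
\]
For given delays, $\R^\star(P)$ is the smallest bound on $\E[\R_T]$ that an integral controller can guarantee for all rates and all $u$ with $P_T(u)\le P$. The controller knows the delays, $T$ and $P$. Put
\[
\Gamma=\sum_ia_i,\qquad \kappa=\frac{\Gamma}{I\,a_{\min}} .
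\]
A population has \emph{width} $n$ if at least $3n$ UEs have $a_i\le2a_{\min}$, and $a_{\max}\le\Gamma/(12n)$. Finitely many device types in fixed proportions give width $\Omega(I)$. For example, equally many UEs with delays $1$ and $2\kappa-1$ give width $\lfloor I/24\rfloor$ for every $\kappa$.

We write $\log$ for the binary logarithm. The symbols $\tO$ and $\tilde\Theta$ hide powers of $\log(IJT\Gamma)$.

\section{The Cost of Heterogeneity}

\head{Storing Answers} A \emph{formula} is a tree of NOT gates and two-input AND gates, with variables at its leaves. A list of formulas is \emph{disjoint} if no variable occurs twice in the whole list. An $(n,k,G)$ \emph{code} encodes every message $b\in\{0,1\}^k$ in $n$ bits. For each index $p$ it also supplies a disjoint list of $G$ formulas, each of which evaluates to $b_p$ on the encoding of every $b$. Repetition gives an $(n,1,n)$ code, and $k$ can always be reduced by fixing message bits.

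\begin{lemma}\label{l:code}
For every $\epsilon\in(0,1)$ there is a constant $C$ such that, for all large $n$, an $(n,k,G)$ code exists with $k\ge n^{1-\epsilon}$ and $G\ge n/\log^Cn$.
\end{lemma}

The proofs for this section and the next are in the appendix.

\head{Decoding by Contention} Assume $J\ge I$. We use $3n$ \emph{fast} UEs of delay at most $2a_{\min}$, and $n$ disjoint groups of other UEs, called \emph{chains}. Each chain has total delay in $[\lambda,7\lambda/6]$. A population of width $n$ supplies these with $\lambda=\Gamma/(2n)$. Indeed, the fast UEs have total delay at most $\Gamma/4$. Since $a_{\max}\le\lambda/6$, the chains can be formed greedily, and they use at most $7\Gamma/12$.

A chain $i_1,\dots,i_m$ receives its own BSs $j_0,\dots,j_m$, and UE $i_l$ is \emph{linked} to $j_{l-1}$ and $j_l$. The BSs $j_0$ and $j_m$ are its \emph{ports} $0$ and $1$. The chain is in \emph{state} $0$ or $1$ if its UEs occupy distinct linked BSs and leave that port free. We also reserve $2n$ spare BSs, and a private BS for each UE that is neither fast nor in a chain. This makes $I$ BSs in all.

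Given a disjoint list of formulas in $n$ variables, we build a \emph{circuit} for each formula. A variable is represented by its chain, and a NOT gate exchanges the names of the two ports. An AND gate whose inputs have ports $X^0,X^1$ and $Y^0,Y^1$ takes two spare BSs $Z^0,Z^1$ as its own ports. It also takes three fast UEs, linked respectively to
\begin{equation}\label{e:gate}
\{X^0,Y^0,Z^0\},\qquad\{X^1,Y^0,Y^1\},\qquad\{Y^1,Z^1\}.
\end{equation}
One more fast UE, the \emph{reader}, is linked to both ports of the whole formula. The list has at most $n$ leaves, so the fast UEs and spare BSs suffice.

The rates depend on the list and on a sign $\xi\in\{-1,0,1\}$. A UE in a circuit has log-rate $1/2$ on its links and $0$ elsewhere. The exception is that a reader has $1/2+\xi/8$ at port $1$ and $1/2-\xi/8$ at port $0$. Every other UE has log-rate $1/2$ everywhere. For $s\in\{0,1\}^n$, let $\Phi(s)$ be the number of true formulas in the list minus the number of false ones.

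\begin{lemma}\label{l:circuit}
Let $x$ be any association, and let $s$ agree with every chain that is in state $0$ or $1$ under $x$. With the above rates,
\[
g_t(x)\le I/2+\xi\,\Phi(s)/8 .
\]
For every $s$, equality is attained by an association that puts the chains in states $s$ and leaves the UEs with private BSs there.
\end{lemma}

A controller may break a chain or overload a BS. The next lemma covers all such behavior, and shows that reacting to the rates within $\lambda$ slots does not pay.

\begin{lemma}\label{l:blocks}
Divide the horizon into blocks, where block $b$ starts at slot $t_b$ and has length $B_b\le\lambda$. Use a fixed list $\Phi_b$ and sign $\xi_b$ in block $b$. For every association sequence there are vectors $s_t\in\{0,1\}^n$, efficiently computable from $x_1,\dots,x_t$, such that
\begin{equation}\label{e:blocks}
\sum_tg_t(x_t)-P_T(x)\le\frac{IT}2+\frac18\sum_bB_b\,\xi_b\,\Phi_b(s_{t_b}).
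\end{equation}
\end{lemma}

\head{Performance Limits} Taking the lists from a code and the signs at random gives our main lower bound.

\begin{theorem}\label{t:lower}
For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. If $J\ge I$ and the population has width $n\ge2$, then for all $T$ and all $P>0$,
\[
\R^\star(P)\ \ge\ \frac1{C\log^Cn}\,\min\Big\{nT,\ \ n^{1-\epsilon}\sqrt{TP},\ \ \sqrt{\kappa ITP}\Big\}.
\]
\end{theorem}

The middle term appears because $n$ chains can store at most $n$ answers. An efficient controller cannot take advantage of this limit.

\begin{theorem}\label{t:np}
Let $C,\epsilon>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no integral controller that runs in time polynomial in $T$ and the input size guarantees
\[
\E[\R_T]\le\tO\big(I^C\kappa^{1/2-\epsilon}\sqrt{TP}\big).
\]
This holds even for $J=I$, $P\ge\Gamma$ and two delay values.
\end{theorem}

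\section{Algorithm Design and Analysis}

Theorem~\ref{t:lower} suggests that, in the worst case, little is gained by moving only fast devices. We therefore design a controller that reconfigures the whole network, at cost at most $\Gamma$, and does so rarely.

\head{Reformulation} Give BS $j$ the \emph{seats} $(j,1),\dots,(j,I)$, so that there are $V=IJ$ seats. Put $\mu_k=k\ln k-(k-1)\ln(k-1)$ and $K=2+\ln I$. The loss of UE $i$ in seat $v=(j,k)$ is
\[
\ell_t(i,v)=\big(1-r_{ij}(t)+\mu_k\big)/K\in[0,1].
\]
A \emph{seating} $z$ places the UEs in distinct seats, and induces an association $x$. Since $\mu_k$ increases with $k$,
\begin{equation}\label{e:seat}
I-g_t(x)\le K\ip{\ell_t}z,
\end{equation}
with equality if every BS fills its lowest seats. Let $\Z$ be the polytope of nonnegative vectors $(z_{iv},z_v)$ with $\sum_vz_{iv}=1$ and $z_v+\sum_iz_{iv}=1$. The \emph{vacancies} $z_v$ carry no loss. By the Birkhoff--von Neumann theorem, we can efficiently sample a seating with any given mean in $\Z$.

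Let $z_1$ be the point of $\Z$ with all $z_{iv}=1/V$, and let $\Z'=(1-1/T)\Z+z_1/T$. We use the divergence $D(z,z')=\sum(z\ln(z/z')-z+z')$, summed over all coordinates including the vacancies. In the background we run
\begin{equation}\label{e:omd}
z_{t+1}=\arg\min_{z\in\Z'}\ \eta\ip{\ell_t}z+D(z,z_t).
\end{equation}

\head{Online Algorithm} Holding an old iterate saves HOs but loses utility. We recover the loss by sometimes exaggerating the most recent change of the iterate. The exaggerated point may be infeasible, but the cost of repairing it is only of second order in the change.

Fix an integer $L\ge1$. For $0\le l\le L$, split the horizon into consecutive \emph{$l$-blocks} of $2^l$ slots. Let $z_t^l$ be the iterate at the start of the $l$-block that contains $t$. Set $\eta=1/(L2^{L+1})$ and $w_0=1$, and for $l<L$ set
\[
\theta_l=2^{l-L-1},\qquad w_{l+1}=w_l\,\frac{1-\theta_l}{1+1/L}.
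\]

\begin{center}\fbox{\parbox{0.94\linewidth}{
\textbf{Algorithm 1: Extrapolate and Hold.} Run \eqref{e:omd} in every slot. Draw one level $l$ at the outset, with probability proportional to $w_l\theta_l$ for $l<L$ and to $(1+1/L)w_L$ for $l=L$. At the first slot $t$ of every $l$-block:
\begin{enumerate}
\item \emph{Extrapolate.} Let $\tilde z_t=z_t^{l+1}+(z_t^l-z_t^{l+1})/\theta_l$ if $l<L$, and $\tilde z_t=z_t^L$ if $l=L$.
\item \emph{Repair.} Raise negative UE--seat entries to zero. Scale each UE's entries down to sum to one. Scale each overfull seat down to total one. Give each UE its missing mass in seats that have room.
\item \emph{Hold.} Sample a seating with the repaired mean, and use its association for the whole block.
\end{enumerate}}}\end{center}

\head{Performance Analysis} We first record the standard guarantees of \eqref{e:omd}. They hold for any $I\ge1$, $V\ge2I$ and $\eta>0$, and any UE--seat losses in $[0,1]$.

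\begin{lemma}\label{l:omd}
For every $u\in\Z'$,
\begin{equation}\label{e:step}
\eta\ip{\ell_t}{z_t-u}\le D(u,z_t)-D(u,z_{t+1})+\eta^2I/2 .
\end{equation}
If UEs change seats $S$ times in a sequence of seatings $(u_t)$, then
\begin{equation}\label{e:track}
\sum_t\ip{\ell_t}{z_t-u_t}\le\frac{(2I+4S)\ln(VT)}\eta+\frac{\eta IT}2+I .
\end{equation}
\end{lemma}

The level probabilities are chosen so that the gain from extrapolating at each level pays for the holding and repair losses of the next.

\begin{lemma}\label{l:lazy}
The seatings of Algorithm 1 have expected total loss at most $\sum_t\ip{\ell_t}{z_t}+2e\eta IT$. In expectation, they are resampled at most $(eL+1)T2^{-L}$ times after slot $1$.
\end{lemma}

\begin{theorem}\label{t:upper}
For all $I$, $J$ and delays, and all $P\ge\Gamma$:
\begin{enumerate}
\item[(i)] Algorithm 1, with a suitable $L$, runs in polynomial time and ensures $\E[\R_T]\le\tO(\sqrt{\kappa ITP})$.
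\item[(ii)] An exponential-time integral controller ensures $\E[\R_T]\le\tO(I\sqrt{TP})$.
\end{enumerate}
\end{theorem}

For fractional associations, let $\bar g_t\le g_t$ be the utility in which $y\ln y$ is interpolated linearly between integers. Scoring with $\bar g_t$ denies a fractional controller any benefit from non-integer loads.

\begin{proposition}\label{p:frac}
For all $I$, $J$ and delays, and all $P\ge\Gamma$, a fractional controller scored by $\bar g_t$ and $h$ has regret $\tO(\sqrt{ITP})$. Rounding it gives an integral controller with expected regret at most $\tO(\sqrt{ITP})+JT$.
\end{proposition}

A controller that never moves has regret $\tO(IT)$. Theorems~\ref{t:lower} and~\ref{t:upper} therefore give the minimax rate.

\begin{corollary}\label{c:main}
Fix $\epsilon>0$. Suppose that $J\ge I$, $P\ge\Gamma$, and the population has width $\Omega(I)$. If $\kappa\le I^{1-\epsilon}$, then
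\[
\R^\star(P)=\tilde\Theta\big(\min\{IT,\sqrt{\kappa ITP}\}\big).
\]
For arbitrary $\kappa$, $\R^\star(P)$ equals $\min\{IT,\sqrt{\min\{\kappa,I\}\,ITP}\}$ up to logarithmic factors and a factor $I^\epsilon$.
\end{corollary}

\head{Discussion} Take two equally large device classes with $\kappa=\sqrt I$, and let $J=I$, $T=I^2$ and $P=IT/\kappa$. The benchmark's HO cost per UE and slot is at most $I^{-1/2}$. A fractional controller has regret $\tO(I^{-1/4})$ per UE and slot, while every integral controller can be forced to lose an inverse power of $\log I$. A guarantee of the form $\tO(\sqrt{ITP})+cT$ therefore requires $c$ to be nearly linear in $I$. The linear term can be removed, by Theorem~\ref{t:upper}, but only by enlarging the other term. This does not contradict \cite{src}, whose constants depend on the network size and on the largest delay.

The fast class may be small. Suppose $I^{0.9}$ UEs have delay $1$ and the others have delay $\sqrt I$. The width is then of order $I^{0.9}$, and the rate $\sqrt{\kappa ITP}$ remains tight as long as it is below $I^{0.9}T$.

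These are asymptotic statements about adversarial rates. They do not say that delay-aware control is unhelpful on measured channels.

\section{Extensions}

\head{Forecasters} Suppose the controller knows the rates of slots $t,\dots,t+W-1$ exactly when it chooses $x_t$. Theorem~\ref{t:lower} still holds if $W\le\Gamma/(2n)$ and $T\ge2W$. The first condition allows any $W\le6a_{\max}$.

To see this, use $\xi=0$ in the first $W$ slots and run the construction on the rest. In Lemma~\ref{l:blocks}, compare each random-sign block with $s_{t_b-W}$, which is independent of its sign. These blocks have length $\lfloor\lambda\rfloor\ge W$, unless there is only one. A flip of a chain is thus counted in at most two blocks. It gains at most $\lambda/2$, which is no more than it costs.

\head{RAT-dependent and Time-varying Delays} The proof of Theorem~\ref{t:upper}(i) uses only that a reconfiguration costs at most $\Gamma$ and that a HO costs at least $a_{\min}$. It therefore allows the cost of a HO of UE $i$ to be any unknown function of the source, target and slot with values in $[a_{\min},a_i]$.

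The lower bound also holds for identical UEs and heterogeneous BSs. Let $J=I$, and let a HO from $j$ to $j'$ cost $(\beta_j+\beta_{j'})/2$. Suppose half of the BSs have $\beta_j=1$ and half have $\beta_j=\beta\ge1$. Take $n=\lfloor I/8\rfloor$ chains of two UEs, each with a slow BS in the middle, and use fast BSs for all ports and spares. The two states of a chain are at distance $\lambda=1+\beta$, and each HO of a fast UE costs the benchmark $1$. The proof of Theorem~\ref{t:lower} then gives the same bound with $\beta$ in place of $\kappa$.

\head{Loaded Cells} Let $I=\bar yJ$ for an integer $\bar y\ge2$, and choose $J$ \emph{active} UEs that form a population of width $n$. The bound of Theorem~\ref{t:lower} for this population holds for the whole network after multiplication by $\sigma=1/(4\bar y)$.

Anchor $\bar y-1$ of the other UEs at each BS, with log-rate $1$ there and $0$ elsewhere. Multiply the log-rates of the active UEs by $\sigma$. The second difference of $y\ln y$ at $\bar y$ is at least $1/(2\bar y)$, so
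\[
\sum_jy_j\ln y_j\ge J\bar y\ln\bar y+2\sigma\sum_j(y_j-\bar y)_+ .
\]
If $w$ anchors are away and $m$ active UEs share a BS with another active UE, the last sum is at least $m/2-w$. The absent anchors lose $w\ge2\sigma w$, so each of these $m$ UEs is in effect charged $\sigma$. Lemma~\ref{l:circuit} then holds with its right side scaled by $\sigma$ and shifted by a constant. Dividing by $\sigma$ gives the earlier game with delays $a_i/\sigma$ and budget $P/\sigma$, and this rescaling preserves $\kappa$ and the width.

For a fixed device mix and bounded $\bar y$, the rate of Corollary~\ref{c:main} is therefore unchanged. Under heavy load, Proposition~\ref{p:frac} limits the additional regret to $JT$. We do not determine the exact dependence on $\bar y$.

\section{Conclusions}

Heterogeneous HO delays make integral association polynomially harder to learn than its relaxation. Under the conditions of Corollary~\ref{c:main}, the price is the square root of the ratio between the mean and the smallest delay. It saturates near $\sqrt I$ for unrestricted controllers, but not for efficient ones unless $\mathrm{NP}=\mathrm{RP}$. It remains open whether the factor $I^\epsilon$ can be removed, and which physical restrictions on the channels rule out the decoding behind the lower bound.

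\appendix

\head{Proof of Lemma~\ref{l:code}} Let $q$ be the least power of two with $q\ge(2\log n)^{2/\epsilon}$. Let $d$ be the largest integer with $q^{d+1}\le n$. For large $n$ we have $2\le d\le\log n$ and $q^d>n/q^2$. Choose $H\subset\mathbb F_q$ with $|H|=\lfloor q/d\rfloor\ge q/(2d)\ge q^{1-\epsilon/2}$, and index the message by $H^d$. For large $n$,
\[
k=|H|^d\ge(n/q^2)^{1-\epsilon/2}\ge n^{1-\epsilon}.
\]
Let $f$ be the polynomial with degree less than $|H|$ in each variable and $f(p)=b_p$ on $H^d$. Its total degree is at most $q-d\le q-2$. Fix an $\mathbb F_2$-linear map $\tau:\mathbb F_q\to\mathbb F_2$ with $\tau(1)=1$. The encoding consists of $q$ copies of $\tau(f(w))$ for each $w\in\mathbb F_q^d$, padded to length $n$.

A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. Hence, on every line through $p$, the parity of the bits at the other $q-1$ points equals $b_p$. Expand this parity along a balanced tree, using
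\[
A\oplus B=\neg(A\wedge B)\wedge\neg(\neg A\wedge\neg B).
\]
The tree has depth at most $\log q$, so each bit occurs at most $q$ times, and we give each occurrence its own copy. Distinct lines through $p$ meet only at $p$, so their formulas form a disjoint list. There are at least $q^{d-1}\ge n/q^3$ such lines. \qed

\head{Proof of Lemma~\ref{l:circuit}} A UE outside the circuits has utility at most $1/2$. Consider the circuit of a formula $\phi$, with $m$ UEs. It suffices to bound their total utility by $m/2+\xi(2\phi(s)-1)/8$.

If one of them is off its links or shares a BS, its utility is at most $0$, because $5/8<\ln2$. The total is then at most $m/2-3/8$, and the bound follows.

Otherwise they occupy distinct linked BSs. By induction, each subformula has one more BS than it has UEs. With the reader, the circuit has equally many of each, so all its BSs are occupied. Only the ports of a subformula are linked to UEs outside it. Its own UEs therefore leave exactly one port free, and we call the index of that port its \emph{value}. The value of a chain is its state, and a NOT gate negates the value.

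Consider an AND gate with input values $\alpha,\beta$ and value $\zeta$. Its three UEs occupy exactly $X^\alpha$, $Y^\beta$ and $Z^{1-\zeta}$. By \eqref{e:gate}, the possibilities are as follows.
\begin{center}
\begin{tabular}{cl}
\toprule
$(\alpha,\beta,\zeta)$ & Positions of the three UEs\\
\midrule
$(0,0,0)$ & $X^0,\ Y^0,\ Z^1$\\
$(0,1,0)$ & $X^0,\ Y^1,\ Z^1$\\
$(1,0,0)$ & $Y^0,\ X^1,\ Z^1$\\
$(1,1,1)$ & $Z^0,\ X^1,\ Y^1$\\
$(0,0,1)$, $(0,1,1)$ & impossible: $X^0$ and $Z^0$ both need the first UE\\
$(1,0,1)$ & impossible: the third UE has no BS\\
$(1,1,0)$ & impossible: the first UE has no BS\\
\bottomrule
\end{tabular}
\end{center}
Thus $\zeta=\alpha\wedge\beta$. The reader occupies port $\phi(s)$, and the bound holds with equality.

For the second claim, put the chains in states $s$ and fill the gates according to the table. The chain and spare BSs are as numerous as the chain and fast UEs. The unused fast UEs can therefore be placed alone on those that remain free. \qed

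\head{Proof of Lemma~\ref{l:blocks}} The two states of a chain differ in all its UEs, so their distance under $h$ is at least $\lambda$. Let the chain's bit in $s_1$ be the state nearer to its position in $x_1$, with ties broken arbitrarily. Afterwards, flip the bit whenever the chain reaches the opposite state. The chain pays at least $\lambda/2$ before its first flip, and at least $\lambda$ between flips. If there are $N$ flips in all, then $P_T(x)\ge\lambda N/2$.

Lemma~\ref{l:circuit} applies to every pair $(x_t,s_t)$. A flip affects at most one formula of a list, so it changes $\Phi_b$ by at most $2$. Replacing $s_t$ by $s_{t_b}$ throughout each block thus changes the sum of the bounds by at most $\lambda N/4\le P_T(x)$. \qed

\head{Proof of Theorem~\ref{t:lower}} We first show that any $(n,k,G)$ code with $k\le\lambda/a_{\min}$ and $kG\ge n$ yields
\begin{equation}\label{e:generic}
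\R^\star(P)=\Omega\Big(\frac Gn\min\big\{nT,\sqrt{knTP}\big\}\Big),
\end{equation}
with an absolute constant.

\emph{The rates.} Let $B=\lfloor\lambda\rfloor\ge\lambda/2$. We use $F$ \emph{phases}, each made of $m$ blocks of length $B$. The phases cycle through the $k$ lists of the code, and one cycle is an \emph{epoch}. Each block has an independent uniform sign $\xi_b=\pm1$. Any remaining slots use the last list and $\xi=0$.

\emph{The controller.} The vector $s_{t_b}$ is determined before $\xi_b$ is observed. By \eqref{e:blocks}, the controller's expected utility net of HO costs is at most $IT/2$.

\emph{The benchmark.} In each epoch, set message bit $p$ to $1$ exactly when the signs in its $p$th phase have a positive sum. The benchmark keeps the chains in the encoding of this message throughout the epoch, and uses the associations of Lemma~\ref{l:circuit}. By Khintchine's inequality, a sum of $m$ signs has expected absolute value at least $\sqrt{m/2}$. In each phase, the benchmark's expected utility therefore exceeds the baseline of $I/2$ per slot by a total of at least
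\[
\frac{BG}8\sqrt{m/2}\ \ge\ \frac{\lambda G\sqrt m}{23}.
\]
A change of phase moves the fast UEs, at cost at most $6na_{\min}\le6n\lambda/k$. A change of epoch also moves the chains, at cost at most $7n\lambda/6$, and there are at most $(F-1)/k$ such changes. Hence, for all outcomes of the signs,
\[
P_T(u)\le(F-1)Q,\qquad\text{where } Q=8n\lambda/k\le8\lambda G.
\]
If $m\ge m_0=368^2$, then $Q$ is at most half of the gain per phase, and $\E[\R_T]\ge F\lambda G\sqrt m/46$.

\emph{The parameters.} If $T\ge m_0B$, choose
\[
F=\min\big\{\lceil P/Q\rceil,\ \lfloor T/(m_0B)\rfloor\big\},\qquad m=\lfloor T/(FB)\rfloor .
\]
Then $P_T(u)\le P$ and $m\ge\max\{m_0,T/(2F\lambda)\}$, so $\E[\R_T]=\Omega(G\sqrt{\lambda FT})$. Also $\lambda F\ge\min\{kP/(8n),T/(2m_0)\}$, which gives the order in \eqref{e:generic}. If $T<m_0B$, use one random-sign block of length $\min\{T,B\}$ and a static benchmark. The expected regret is then at least $GT/(8m_0)$. In both cases some fixed outcome of the signs attains the average, which proves \eqref{e:generic}.

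\emph{The code.} Note that $\lambda/a_{\min}=\kappa I/(2n)\ge1$. For large $n$, shorten the code of Lemma~\ref{l:code} to $k=\lfloor\min\{n^{1-\epsilon},\kappa I/(2n)\}\rfloor$. Then
\[
\sqrt{kn}\ge\tfrac12\min\{n^{1-\epsilon},\sqrt{\kappa I}\}.
\]
If $kG\ge n$, the theorem follows from \eqref{e:generic}. Otherwise $k<n/G\le\log^Cn$. We then apply \eqref{e:generic} to the repetition code, which loses at most a factor $\sqrt k$. The repetition code also covers bounded $n$. \qed

\head{Proof of Theorem~\ref{t:np}} We use the following result of Feige \cite[Prop.~2.1.2]{feige}. Consider 3-CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some $\epsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\epsilon_0$ fraction of the clauses.

Take such a formula with $n$ variables and $5n/3$ clauses. Each clause meets at most 12 others, so the clauses split greedily into 13 disjoint lists. Let $\lambda=n^{\lceil(C+1)/\epsilon\rceil}$. Use $n$ one-UE chains of delay $\lambda$ and $3n$ fast UEs of delay $1$. Thus $I=J=4n$ and $\kappa\le\lambda$. Put $T=\lambda^2$ and $P=4n\lambda\ge\Gamma$. Each of the $\lambda$ blocks has length $\lambda$, sign $1$, and an independent, uniformly chosen list.

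Let $\nu(s)$ be the fraction of clauses that $s$ violates. The mean of $\Phi(s)$ over the lists is $\frac{5n}{39}(1-2\nu(s))$. If the formula is satisfiable, a benchmark can keep the chains in a satisfying assignment, with $P_T(u)\le3n\lambda$. Since $s_{t_b}$ is independent of the list of block $b$, \eqref{e:blocks} gives
\[
\E[\R_T]\ge n\lambda^2\bar\nu/32-3n\lambda ,
\]
where $\bar\nu$ is the average of $\E[\nu(s_{t_b})]$ over the blocks. The assumed guarantee is $\tO(n^{C+1/2}\lambda^{2-\epsilon})=o(n\lambda^2)$, so $\bar\nu=o(1)$.

By Markov's inequality, for large $n$ a random block has $\nu(s_{t_b})<\epsilon_0$ with probability at least $1/2$. This never happens for formulas of the second kind. The simulation takes polynomial time, so $\mathrm{NP}=\mathrm{RP}$. \qed

\head{Proof of Lemma~\ref{l:omd}} The point $z_{t+1}$ is the Bregman projection onto $\Z'$ of the coordinatewise product $z_te^{-\eta\ell_t}$. Hence
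\[
D(u,z_{t+1})\le D(u,z_t)+\eta\ip{\ell_t}u+\ip{e^{-\eta\ell_t}-1}{z_t}.
\]
Now \eqref{e:step} follows from $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and from $\ip{\ell_t^2}{z_t}\le I$.

Apply \eqref{e:step} to $u_t'=(1-1/T)u_t+z_1/T$, whose total loss exceeds that of $(u_t)$ by at most $I$. By convexity,
\[
D(u_1',z_1)\le D(u_1,z_1)=I\ln V+(V-I)\ln\frac V{V-I}\le2I\ln(VT).
\]
All $u_t'$ have the same multiset of coordinates, and all coordinates in $\Z'$ lie in $[1/(VT),1]$. Therefore
\[
D(u_t',z_t)-D(u_{t-1}',z_t)\le\ln(VT)\,\|u_t-u_{t-1}\|_1 .
\]
A seat change affects at most four coordinates, so summing over $t$ gives \eqref{e:track}. \qed

\head{Proof of Lemma~\ref{l:lazy}} Define
\[
\delta_l=\sum_t\ip{\ell_t}{z_t^l-z_t}+\eta IT/2,\qquad\text{so that }\delta_0=\eta IT/2 .
\]
Sum \eqref{e:step} over an $l$-block $[a,b)$ with $u=z_a$, and then sum over the $l$-blocks. This gives
\begin{equation}\label{e:div}
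\sum_{l\text{-blocks }[a,b)}D(z_a,z_b)\le\eta\,\delta_l .
\end{equation}

\emph{Cost of repair.} Let $l<L$. In the first half of an $(l+1)$-block, $\tilde z_t$ is an iterate and needs no repair. In the second half, $\tilde z_t=z_a+(z_b-z_a)/\theta_l$, where $[a,b)$ is the first half. This point satisfies the equations that define $\Z$.

Consider a coordinate with value $\alpha$ in $z_a$ and $\beta$ in $z_b$. It can be negative in $\tilde z_t$ only if $\beta<\alpha$, and its magnitude is then
\[
\frac{\alpha-\beta}{\theta_l}-\alpha\ \le\ \frac{(\alpha-\beta)^2}{4\alpha\theta_l^2}\ \le\ \frac{\alpha\ln(\alpha/\beta)-\alpha+\beta}{2\theta_l^2}.
\]
The last step uses $-\ln(1-x)\ge x+x^2/2$. The total negative mass $\nu$ of $\tilde z_t$, including the vacancies, is thus at most $D(z_a,z_b)/(2\theta_l^2)$.

Raising negative entries adds mass at most $\nu$. The seats are then overfull by at most $\nu$ in total, so the final refill adds at most $\nu$ more. There is room for it because $V\ge I$. Losses lie in $[0,1]$, so repair increases the loss of a slot by at most $2\nu$. By \eqref{e:div}, its total cost at level $l$ is at most $2^l\eta\delta_l/\theta_l^2=\delta_l/(L\theta_l)$.

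\emph{Cancellation across levels.} Let $E_l$ be the expected total loss at level $l$, minus $\sum_t\ip{\ell_t}{z_t}$, plus $\eta IT/2$. Then $E_L=\delta_L$, and for $l<L$,
\[
E_l\le\delta_{l+1}+\frac{\delta_l-\delta_{l+1}}{\theta_l}+\frac{\delta_l}{L\theta_l}.
\]
By the definition of the weights, this says that $w_l\theta_lE_l\le(1+1/L)(w_l\delta_l-w_{l+1}\delta_{l+1})$. Hence
\[
\sum_{l<L}w_l\theta_lE_l+(1+1/L)w_LE_L\le(1+1/L)\delta_0\le\eta IT.
\]
The normalizing constant of the level distribution is at least $w_L\ge(1-\sum_l\theta_l)/e\ge1/(2e)$. This proves the loss bound.

Level $l$ resamples at most $T2^{-l}$ times, and for $l<L$ it has probability at most $2e\theta_l$. Summing over the levels gives $(eL+1)T2^{-L}$. \qed

\head{Proof of Theorem~\ref{t:upper}} (i) The benchmark makes at most $P/a_{\min}$ HOs. We can keep its UEs in the lowest seats with at most two seat changes per HO. The moving UE takes the first free seat of its new BS, and the last-seated UE of its old BS fills the gap.

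We have $I\le P/a_{\min}$, and each resampling costs at most $\Gamma$. Thus \eqref{e:seat}, \eqref{e:track} and Lemma~\ref{l:lazy} give
\[
\E[\R_T]\le L\cdot\tO\big(2^LP/a_{\min}+\Gamma T2^{-L}\big).
\]
No sequence has delay above $\Gamma T$, so we may assume $P\le\Gamma T$. The choice $L=\max\{1,\lceil\frac12\log(\Gamma Ta_{\min}/P)\rceil\}$ gives $\tO(\sqrt{\Gamma TP/a_{\min}})=\tO(\sqrt{\kappa ITP})$.

The update \eqref{e:omd} is a strongly convex program, and $D(u,\cdot)$ has a polynomially bounded gradient on $\Z'$. It can therefore be solved in polynomial time so accurately that \eqref{e:step} holds with $\eta^2I$ in place of $\eta^2I/2$. This changes only constants.

(ii) For $0\le l\le L=\lfloor\log a_{\max}\rfloor$, let class $l$ consist of the $n_l$ UEs with $2^l\le a_i<2^{l+1}$. A \emph{schedule} of a class specifies the BSs of its UEs in all slots. We define a prior on schedules. Each UE independently starts at a uniform BS, and in each later slot redraws its BS uniformly with probability $\alpha=1/(2\Gamma T)$. Since $(1-\alpha)^T\ge\alpha$, a schedule with $S_l$ HOs has prior at least $(\alpha/J)^{n_l+S_l}$.

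Form a tree whose root chooses a schedule for class $L$, whose children choose one for class $L-1$, and so on. A leaf is an association sequence $u$. Its loss in slot $t$ is $I-g_t(u_t)\in[0,M]$, where $M=I(1+\ln I)$. A node that chooses for class $l$ runs exponential weights over its children, starting from the prior, with step $\eta_l=\eta2^{-l}$. Its own loss is the resulting average of its children's losses.

The regret of such a node against a child of prior $\pi$ is at most $\ln(1/\pi)/\eta_l+\eta_lM^2T/8$ \cite[Ch.~2]{cbl}. We sum this along the branch of the benchmark, for which $\sum_l2^l(n_l+S_l)\le\Gamma+P\le2P$. The root's loss exceeds the benchmark's by at most
\begin{equation}\label{e:tree}
2P\ln(J/\alpha)/\eta+\eta M^2T/4 .
\end{equation}

Every node independently keeps a pointer to a child, distributed according to its weights and updated by maximal coupling. No weight falls by more than a factor $e^{-\eta_lM}$ in one slot, so the pointer changes with probability at most $\eta_lM$. Let $U^t$ be the leaf reached in slot $t$, and play $x_t=U^t_t$. The expected loss equals that of the root, and
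\[
h(x_t,x_{t-1})\le h(U^t_t,U^t_{t-1})+h(U^t_{t-1},U^{t-1}_{t-1}).
\]
For the second term, suppose that the highest pointer to change on the old branch chooses for class $l$. Only classes $0,\dots,l$ are affected, at cost at most $2^{l+1}I$. The expectation of this term is therefore at most $2(L+1)\eta MI$.

For the first term, induction from the leaves shows that a node's loss in slot $t$ depends only on the first $t$ slots of the schedules leading to it. Thus $\Pr[U^t=u]$ is the product prior of $u$ times a function of $u_1,\dots,u_{t-1}$. Given these slots, the next slot of $U^t$ follows the prior. The expectation of the first term is therefore at most $\alpha\Gamma\le1/T$.

Adding these costs to \eqref{e:tree} and taking $\eta=\sqrt{P/T}/I$ gives $\tO(I\sqrt{TP})$. \qed

\head{Proof of Proposition~\ref{p:frac}} Let $\psi$ be the interpolated load function, and let $\psi'(y_j)\in[0,1+\ln I]$ be a subgradient at the current load. UE $i$ runs \eqref{e:omd} on its own, with $J$ seats, step $\eta/a_i$, and losses $(1-r_{ij}(t)+\psi'(y_j))/K$. Suppose the benchmark moves it $S_i$ times. Concavity of $\bar g_t$ and \eqref{e:track} give
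\[
\sum_t\big(\bar g_t(u_t)-\bar g_t(x_t)\big)\le K\sum_i\Big(\frac{(2+4S_i)a_i\ln(JT)}\eta+\frac{\eta T}2+1\Big).
\]
The optimality condition of this UE's update gives
\[
D(z_{t+1},z_t)+D(z_t,z_{t+1})\le(\eta/a_i)\ip{\ell_t}{z_t-z_{t+1}}.
\]
By Pinsker's inequality, its row therefore moves by at most $\eta/a_i$ in $\ell_1$ per slot. Hence $P_T(x)\le\eta IT/2$. Since $\sum_i(2+4S_i)a_i\le6P$, the choice $\eta=\sqrt{P/(IT)}$ proves the first claim.

To round, sample the BS of each UE independently, and couple its consecutive samples maximally. This preserves the expected HO cost and the expected sum of log-rates. A sampled load $Y$ with mean $y>0$ has variance at most $y$. Using $\ln(Y/y)\le Y/y-1$, we get
\[
\E[Y\ln Y]\le y\ln y+1\le\psi(y)+1 .
\]
The additional loss is thus at most $J$ per slot. \qed

\end{document}
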